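# A Short Convergence Proof for Federated Learning with Local Perturbation and Mutual Similarity Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Buttaci and Calafiore proposed a variant of FedAvg in which each client evaluates its gradient at a point shifted toward the models of similar clients. Their main theorem bounds the optimality gap for strongly convex losses, and its proof uses four lemmas and two nested recursions. We prove the same theorem, with all its constants, by a few applications of the triangle inequality and with no recursion. The reason is that its hypotheses force the expected gap below $25G^2/(8\mu)$ in every round, while one term of the stated bound is already at least $8G^2/\mu$. We also give a short second proof that improves the bound term by term, applies to smaller step sizes, and yields their nonconvex theorem. It removes the $1/\beta^2$ dependence on the perturbation parameter and gives a contraction factor that does not depend on $\beta$.

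## 1 Introduction

In federated learning, several clients train one model by taking gradient steps on private data and periodically averaging the results on a server. Buttaci and Calafiore [1] modify the local steps so that each client also uses the latest models of its neighbors in a similarity graph.

Formally, $C$ clients with losses $f_i:\mathbb R^D\to\mathbb R$ and weights $p_i>0$ minimize

$$
f(w)=\sum_{i=1}^C p_i f_i(w),\qquad \sum_{i=1}^C p_i=1 .
$$

Training lasts $T\ge1$ rounds of $E\ge1$ local steps of size $\gamma>0$. We write $w^i_{t,k}$ for the model of client $i$ after $k$ steps of round $t$, and $\bar w_{t,k}=\sum_i p_i w^i_{t,k}$ for the average iterate. A parameter $\beta$ controls the perturbation. The main result of [1], Theorem 3 there, bounds the expected optimality gap of $\bar w_{t,0}$ by a geometrically decaying term plus a constant error.

**Contributions.** We answer two questions about this result.

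1. *How much analysis does the stated bound require?*
2. *Are its contraction factor and its $1/\beta^2$ error consequences of the perturbation, or of the proof?*

Theorem 1 answers the first question. The average iterate stays close to points where the gradients are assumed bounded, so its own gradient is bounded, and strong convexity then bounds its optimality gap. Appendix A contains the complete proof. It needs no progress lemma, variance decomposition, heterogeneity estimate, or symmetry of the graph.

Theorems 2 and 3 address the second question and are not needed for Theorem 1. A single descent inequality improves every term of the strongly convex and nonconvex bounds for the algorithm of [1]. The resulting errors stay bounded as $\beta\to0$.

## 2 Related works

FedAvg was introduced by McMahan et al. [3]. Its analysis through the average iterate follows Stich [4], and Li et al. [5] treated heterogeneous clients using the quantity $\Gamma$ defined below. The proof in [1] belongs to this line of work. It computes the mean of the perturbed iterates, inverts that identity to bound their drift, and tracks the squared distance to the minimizer within and across rounds. The inversion divides by $\beta$, which produces the $1/\beta^2$ error. A conference version appeared as [2]; our comparisons and theorem numbers refer to [1]. We are not aware of an earlier simplification of that proof.

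**Bounded gradients and strong convexity.** The closest antecedent of our main proof is due to Nguyen et al. [6]. They observed that a second-moment bound $G^2$ on an unbiased stochastic gradient at $w$ implies $f(w)-\min f\le G^2/(2\mu)$. They concluded that such a bound cannot hold on all of $\mathbb R^D$. Khaled et al. [7] raised the same objection to analyses of local methods. We transfer the inequality of [6] from the perturbed points, where gradients are computed, to the average iterate, and we observe that this suffices for the theorem of [1].

**Descent with inexact gradients.** Lemma 1 adapts the drift bounds of Stich [4] and Yu et al. [8]. Our second proof follows the descent argument of [8] and of Ajalloeian and Stich [9], combined with the Polyak–Łojasiewicz inequality as in Karimi et al. [10]. We raise the usual descent coefficient from $1/2$ to $7/10$, which lets us match the contraction factor of [1] for every $\beta$ and every condition number.

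## 3 The algorithmic framework

### 3.1 The similarity graph

The graph of [1] provides fixed weights $p_{in}\ge0$ with total sum $1$, and the aggregation weights are the degrees $p_i=\sum_n p_{in}$. The way these weights are computed from the data plays no role here.

### 3.2 Formulation

Fix an initial model $\bar w_{0,0}$ and set $u^i_0=\bar w_{0,0}$. In round $t$, client $i$ starts from $w^i_{t,0}=\bar w_{t,0}$ and, for $0\le k<E$, computes

$$
\tilde w^i_{t,k}=\beta w^i_{t,k}+(1-\beta)u^i_t,\qquad
w^i_{t,k+1}=w^i_{t,k}-\gamma g^i_{t,k}, \tag{1}
$$

where $g^i_{t,k}$ is a stochastic gradient of $f_i$ at $\tilde w^i_{t,k}$. The server then sets

$$
\bar w_{t+1,0}=\bar w_{t,E},\qquad
u^i_{t+1}=\frac1{p_i}\sum_{n=1}^C p_{in}w^n_{t,E}. \tag{2}
$$

The analysis of [1] takes $\beta\in(0,1)$. We allow $\beta\in[0,1]$, so that FedAvg is included as $\beta=1$.

## 4 Theoretical analysis

We keep the numbering of the assumptions in [1]. Assumptions 2 and 3 concern all clients $i$, rounds $0\le t<T$ and steps $0\le k<E$.

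**Assumption 1 (Full participation).** Every client takes part in every round, as in (1) and (2).

**Assumption 2 (Bounded variance).** Given the history before step $(t,k)$, the gradient $g^i_{t,k}$ has mean $\nabla f_i(\tilde w^i_{t,k})$, and the clients sample independently. Moreover, $\mathbb E\|g^i_{t,k}-\nabla f_i(\tilde w^i_{t,k})\|^2\le\sigma^2$.

**Assumption 3 (Bounded stochastic gradient norm).** In total expectation, $\mathbb E\|g^i_{t,k}\|^2\le G^2$.

**Assumption 4 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

**Assumption 5 (Strong convexity).** For some $\mu>0$ and all $i,v,w$,

$$
f_i(v)\ge f_i(w)+\langle\nabla f_i(w),v-w\rangle+\tfrac\mu2\|v-w\|^2 .
$$

Independent sampling is implicit in [1], where cross terms between the clients' noises are discarded. Our proof of Theorem 1 uses only the unbiasedness in Assumption 2.

In [1], Assumptions 2 and 3 are stated at the unperturbed iterates and then extended to the perturbed ones. We impose them only on the gradients that the algorithm computes. In this form they are compatible with strong convexity. Indeed, Assumptions 2 and 4 give each of these finitely many gradients a finite second moment, by induction.

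**Definition 1.** Let $S=\sum_i p_i^2$ and, for $\beta>0$, let $A=4+(1-\beta)^2+8(1-1/\beta)^2$. Under Assumption 5, let

$$
f_\star=\min f,\qquad \Delta=f(\bar w_{0,0})-f_\star\ge0,\qquad \Gamma=f_\star-\sum_i p_i\min f_i\ge0 .
$$

### 4.1 The main theorem

Inequality (4) below is Theorem 3 of [1].

**Theorem 1 (Bound for strongly convex loss).** *Under Assumptions 1 to 5, let $\beta\in[0,1]$ and $\gamma=1/(2LE)$. For every $0\le t\le T$,*

$$
\mathbb E f(\bar w_{t,0})-f_\star\le\frac{25G^2}{8\mu}. \tag{3}
$$

*In particular, for $\beta\in(0,1)$,*

$$
\mathbb E f(\bar w_{t,0})-f_\star\le
\frac{L\Delta}{\mu}\Big[1-\frac{\mu}{(\beta+2)L}\Big]^t
+\frac{S\sigma^2}{4\mu}+\frac{3L\Gamma}{2\mu}
+\frac{2AE^2G^2}{\mu}+\frac{\beta(1-\beta)EG^2}{8L}. \tag{4}
$$

The bounds do not involve $T$, so they hold for all $t\ge0$ along any infinite run that satisfies the assumptions.

### 4.2 A term-by-term refinement

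The next result keeps a decaying term and shows how the error depends on the step size. Define

$$
R=\frac57\,\gamma LS\sigma^2+\frac{15}7\,(3-\beta)^2\gamma^2L^2E^2G^2 .
$$

**Theorem 2 (Convergence for strongly convex loss).** *Under Assumptions 1 to 5, let $\beta\in[0,1]$ and $\gamma\le1/(2L)$. For every $0\le t\le T$,*

$$
\mathbb E f(\bar w_{t,0})-f_\star\le\Delta\Big[1-\frac{7\gamma\mu}5\Big]^{tE}+\frac R{2\mu}. \tag{5}
$$

*For $\gamma=1/(2LE)$, this gives*

$$
\mathbb E f(\bar w_{t,0})-f_\star\le\Delta\Big[1-\frac\mu{2L}\Big]^t+\frac{5S\sigma^2}{28\mu E}+\frac{15(3-\beta)^2G^2}{56\mu}. \tag{6}
$$

Since $\mu\le L$ and $A\ge4$, the three terms of (6) are at most the first, second and fourth terms of (4), respectively. This gives a second proof of (4).

For nonconvex losses, Assumption 5 is replaced by the following.

**Assumption 6 (Lower bounded objective).** We have $f\ge f_{\inf}$ for some real number $f_{\inf}$.

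**Theorem 3 (Convergence for nonconvex loss).** *Under Assumptions 1 to 4 and 6, let $\beta\in[0,1]$ and $\gamma=1/(2L\sqrt{TE})$. Let $\hat w_T=\bar w_{t,k}$, where $(t,k)$ is drawn uniformly from $0\le t<T$, $0\le k<E$, independently of the run. With $\Delta=f(\bar w_{0,0})-f_{\inf}$,*

$$
\mathbb E\|\nabla f(\hat w_T)\|^2\le\frac1{\sqrt{TE}}\Big[\frac{20L\Delta}7+\frac{5S\sigma^2}{14}\Big]+\frac{15(3-\beta)^2}{28}\,\frac{EG^2}T. \tag{7}
$$

*For $\beta\in(0,1)$, the right side is at most $(4L\Delta+S\sigma^2/2)/\sqrt{TE}+AEG^2/T$, the bound of Theorem 4 of [1].*

## 5 Discussion

**Why the proof is short.** The first gradients are all computed at $\bar w_{0,0}$, so the observation of [6] gives $\Delta\le G^2/(2\mu)$. The fourth term of (4) is therefore at least $16E^2\Delta$. Thus (4) is valid, but it never certifies an improvement over the initial model. The error in (6) is also at least $\Delta$. Guarantees of progress come from (5) with smaller steps, since $R\to0$ as $\gamma\to0$ whenever one value of $G$ is valid for the step sizes considered.

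**The role of $\beta$.** The term of order $G^2/\beta^2$, described as unavoidable in [1], is absent from (5), (6) and (7). Furthermore, (6) gives the factor $1-\mu/(2L)$ for every $\beta$, including FedAvg, and this is smaller than every factor $1-\mu/((\beta+2)L)$ in (4). The dependence of (4) on $\beta$ therefore does not establish a speedup over FedAvg.

A speedup can still occur on particular problems. Suppose that every $f_i(w)=\mu\|w\|^2/2$ and that gradients are exact. Then $u^i_t=\bar w_{t,0}$ and $\tilde w^i_{t,k}=(1-\beta\gamma\mu)^k\bar w_{t,0}$, so one round multiplies the model by $1-\gamma\mu\sum_{k<E}(1-\beta\gamma\mu)^k$. For $E\ge2$ and $\gamma=1/(2LE)$, this multiplier is positive and decreases as $\beta$ decreases.

## 6 Limitations

Like [1], we assume full participation and bounded second moments along the trajectory. We use the graph only through the fact that $u^i_t$ is a convex combination of the previous local models, so our bounds cannot distinguish a good similarity measure from a poor one. We do not revisit the FedProx baseline or the experiments of [1].

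## 7 Conclusions and future research

The main theorem of [1] follows from a drift bound and the gradient inequality for strongly convex functions. One further descent inequality sharpens both convergence theorems for the algorithm. A general explanation of the speedups observed in [1] would need a finer analysis, for example one that relates the graph weights to the local losses.

# Appendices

## A Proof of Theorem 1

### A.1 Preliminary results

For a random vector $X$, write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. This is the usual norm on square-integrable random vectors.

**Lemma 1 (Deviation of the perturbed iterates).** *Under Assumptions 1 and 3, for every client $i$ and all $0\le t<T$, $0\le k\le E$, $0\le l<E$,*

$$
\|\bar w_{t,k}-\tilde w^i_{t,l}\|_{\rm rms}\le(3-\beta)\gamma EG .
$$

*Proof.* Let $r=\gamma EG$, and let $B_t$ be the closed ball of radius $r$ around $\bar w_{t,0}$ in the norm $\|\cdot\|_{\rm rms}$. Each $w^n_{t,k}$ is reached from $\bar w_{t,0}$ in at most $E$ steps of norm at most $\gamma G$. Hence $B_t$ contains all these iterates and their convex combinations.

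For $t\ge1$, both $u^i_t$ and $\bar w_{t,0}$ lie in $B_{t-1}$ by (2), so their distance is at most $2r$. For $t=0$ they coincide. The triangle inequality applied to

$$
\bar w_{t,k}-\tilde w^i_{t,l}
=(\bar w_{t,k}-\bar w_{t,0})+\beta(\bar w_{t,0}-w^i_{t,l})+(1-\beta)(\bar w_{t,0}-u^i_t)
$$

gives the bound $r+\beta r+2(1-\beta)r=(3-\beta)r$. ∎

### A.2 Main results for strongly convex analysis

*Proof of Theorem 1.* Average Assumption 5 with weights $p_i$ and minimize both sides over $v$. This gives

$$
f(w)-f_\star\le\frac{\|\nabla f(w)\|^2}{2\mu}\qquad\text{for all }w. \tag{8}
$$

By unbiasedness, Jensen's inequality and Assumption 3, we have $\|\nabla f_i(\tilde w^i_{t,0})\|_{\rm rms}\le G$. For $t<T$ and $k\le E$, smoothness and Lemma 1 then give

$$
\|\nabla f(\bar w_{t,k})\|_{\rm rms}
\le\sum_ip_i\Big(\|\nabla f_i(\tilde w^i_{t,0})\|_{\rm rms}+L\|\bar w_{t,k}-\tilde w^i_{t,0}\|_{\rm rms}\Big)
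\le G+3L\gamma EG=\frac{5G}2 .
$$

Taking expectations in (8) proves (3), where the case $t=T$ uses $\bar w_{T,0}=\bar w_{T-1,E}$.

Every term on the right of (4) is nonnegative, because $\Delta,\Gamma\ge0$ and $\mu\le L$. The fourth term is at least $8G^2/\mu$, because $A\ge4$ and $E\ge1$. Since $25/8<8$, inequality (4) follows. ∎

## B Proof of Theorems 2 and 3

### B.1 Preliminary results

**Lemma 2 (Single step progress).** *Under Assumptions 1 to 4, let $\gamma\le1/(2L)$. For $0\le t<T$ and $0\le k<E$,*

$$
\mathbb E f(\bar w_{t,k+1})\le\mathbb E f(\bar w_{t,k})-\frac{7\gamma}{10}\Big(\mathbb E\|\nabla f(\bar w_{t,k})\|^2-R\Big).
$$

*Proof.* Averaging (1) gives $\bar w_{t,k+1}=\bar w_{t,k}-\gamma(a+b+z)$, where

$$
a=\nabla f(\bar w_{t,k}),\qquad
b=\sum_ip_i\big(\nabla f_i(\tilde w^i_{t,k})-\nabla f_i(\bar w_{t,k})\big),\qquad
z=\sum_ip_i\big(g^i_{t,k}-\nabla f_i(\tilde w^i_{t,k})\big).
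$$

Smoothness and Lemma 1 give $\|b\|_{\rm rms}\le(3-\beta)\gamma LEG$. The history determines $a$ and $b$. Given the history, the summands of $z$ are independent and centered, so $z$ has conditional mean zero and $\mathbb E\|z\|^2\le S\sigma^2$.

Since $\nabla f$ is $L$-Lipschitz, we have $f(w+h)\le f(w)+\langle\nabla f(w),h\rangle+\frac L2\|h\|^2$. Together with $L\gamma\le1/2$, this yields

$$
\mathbb E f(\bar w_{t,k+1})-\mathbb E f(\bar w_{t,k})
\le\gamma\,\mathbb E\Big[-\langle a,a+b\rangle+\tfrac14\|a+b\|^2\Big]+\tfrac12\gamma^2LS\sigma^2 .
$$

Expanding both sides verifies the identity

$$
-\langle a,a+b\rangle+\tfrac14\|a+b\|^2=-\tfrac7{10}\|a\|^2+\tfrac32\|b\|^2-\tfrac1{20}\|a+5b\|^2 .
$$

Drop its last term. The claim follows because $\frac32\gamma\,\mathbb E\|b\|^2+\frac12\gamma^2LS\sigma^2\le\frac7{10}\gamma R$. ∎

### B.2 Main results for strongly convex analysis

*Proof of Theorem 2.* Let $e_{t,k}=\mathbb E f(\bar w_{t,k})-f_\star-R/(2\mu)$. Lemma 2 and (8) give

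$$
e_{t,k+1}\le\Big(1-\frac{7\gamma\mu}5\Big)e_{t,k}.
$$

The factor is positive because $\gamma\mu\le1/2$. Since $e_{t+1,0}=e_{t,E}$ and $e_{0,0}\le\Delta$, iterating $tE$ times proves (5).

Now take $\gamma=1/(2LE)$ and put $x=\mu/L\in(0,1]$. Then

$$
\Big(1-\frac{7x}{10E}\Big)^E\le e^{-7x/10}\le2^{-x}\le1-\frac x2,
$$

where we use $\ln2<7/10$ and the convexity of $2^{-x}$ on $[0,1]$. Substituting $\gamma$ into $R$ gives (6). ∎

### B.3 Main results for nonconvex analysis

*Proof of Theorem 3.* The step size is at most $1/(2L)$. Summing Lemma 2 over all $TE$ steps and using $f\ge f_{\inf}$ gives

$$
\mathbb E\|\nabla f(\hat w_T)\|^2=\frac1{TE}\sum_{t<T}\sum_{k<E}\mathbb E\|\nabla f(\bar w_{t,k})\|^2\le\frac{10\Delta}{7\gamma TE}+R .
$$

Substituting $\gamma$ gives (7).

For the comparison with [1], note first that $20/7<4$ and $5/14<1/2$. Put $\delta=1-\beta$, so that $A=4+\delta^2+8\delta^2/\beta^2\ge4+9\delta^2$. By the Cauchy–Schwarz inequality,

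$$
\frac{15}{28}(3-\beta)^2=\frac{15}{28}(2+\delta)^2\le\frac{15}{28}\cdot\frac{10}9\,(4+9\delta^2)\le A .
$$

This proves the last claim. ∎
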